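\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hb}{\mathcal{H}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Atoms}{\mathsf{Atoms}}
\newcommand{\Bits}{\mathsf{Bits}}
\newcommand{\Size}{\mathsf{Size}}
\newcommand{\Lip}{\mathsf{Lip}}

\title{Representing Mixed Strategy Nash Equilibrium for Continuous Games:\\ Optimal Size, Depth and Latent Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixed Nash equilibria of continuous games are often sought as pushforwards of uniform noise under neural networks. We determine what such a representation must cost. Consider $N$-player games with actions in $[0,1]^d$ and costs of H\"older smoothness $s>0$, with no convexity assumption, and let $n=\eps^{-2d/(d+2s)}$. In the worst case an $\eps$-equilibrium takes $\Theta(n)$ atoms as a finite mixture and $\Theta(n\log n)$ bits in the best possible format. As a ReLU generator it takes $\Theta(n/L)$ weights at depth $L\le n^{0.49}$, and $\Theta(\sqrt{n\log n})$ weights when the depth is free. The latent dimension $k$ has no effect on these counts. It governs the Lipschitz constant of the generator, which has a phase transition at $k=d/(s+1)$. Above this threshold the optimal constant is $\Theta(1/\eps)$, and below it the optimal constant is $\Theta(n^{1/k-(s+1)/d}/\eps)$. At the threshold our bounds differ by one logarithm. All lower bounds hold for two-player zero-sum games.
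\end{abstract}

\section{Introduction}

A Nash equilibrium \citep{nash} of a game with continuous actions may have to be mixed, and a mixed one exists whenever the action sets are compact and the costs are continuous \citep{glicksberg}. A mixed strategy is then a measure on a continuum. An algorithm has to settle on a finite representation of it before any search can begin.

Dou, Yan, Wang and Deng \citep{dou} identified this step as a central obstacle. They proposed to feed uniform noise on $[0,1]^k$ into a neural network and to play its output. Their analysis takes place in the space of all maps, and it reaches equilibria under convexity. It leaves open how large the network must be, what is gained from depth, and how many noise coordinates are needed. Martin and Sandholm \citep{martin} later found in experiments that the last choice can decide whether training succeeds.

We answer these three questions for $N$-player general-sum games with actions in $[0,1]^d$ and costs of any H\"older smoothness $s>0$. The answers are expressed through one quantity,
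\[
n_\eps=\eps^{-2d/(d+2s)}.
\]
First, every such game has an $\eps$-equilibrium with $O(n_\eps)$ atoms per player, and this is optimal (Theorem~\ref{thm:atoms}). For every $d$ and $s$, this is smaller by a power of $\eps$ than both the sampling bound $\eps^{-2}\log(1/\eps)$ and the moment bound $\eps^{-d/s}$.

Second, a generator of moderate depth $L$ saves a factor of order $L$ over a list of atoms, and no more. With free depth the optimal size is $\sqrt{n_\eps\log n_\eps}$, which is $o(1/\eps)$ in every dimension (Theorem~\ref{thm:size}). One noise coordinate suffices for these sizes, and further coordinates do not reduce them.

Third, the latent dimension controls how steep the generator must be. One might expect $k=d$ to be the critical value, because a Lipschitz map with $k<d$ has an image of volume zero. The critical value turns out to be
\[
k=\frac{d}{s+1}.
\]
Above it the best Lipschitz constant is of order $1/\eps$, which is already needed to mix a bounded number of separated actions. Below it the constant is larger by a power of $1/\eps$ that we determine (Theorem~\ref{thm:lip}). For costs with Lipschitz gradients, the smoothness used in \citep{dou}, the threshold is $d/3$.

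The first two results combine known tools from discrepancy theory and network approximation with one family of hard games. The third needs a new construction. A continuous generator spends probability on travel between the atoms of an equilibrium. We route this travel through sublevel sets of the worst test function, which itself depends on the routes, and we resolve the circularity by a fixed point argument followed by rounding. The construction also gives the optimal Lipschitz constant for approximating an arbitrary distribution against H\"older test functions, away from the threshold (Corollary~\ref{cor}).

\section{Background and Problem Description}

Small approximate equilibria of finite games are obtained by sampling from exact ones \citep{althofer,lmm,bbp}. After discretization this gives $O(\eps^{-2}\log(1/\eps))$ atoms in our setting. Arora et al.\ \citep{arora} and Gidel et al.\ \citep{gidel} fold finite mixtures into a single network to obtain approximate equilibria between networks. Separable games have finitely supported equilibria \citep{stein}, so polynomial approximation gives $O(\eps^{-d/s})$ atoms. Finite mixtures are also the representation used by particle methods \citep{domingo,wangchizat}. We know of no earlier matching lower bounds for smooth games.

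A separate literature asks how well a generator can approximate a given distribution. Bailey and Telgarsky \citep{bailey} trade network size against noise dimension, and Yang, Li and Wang \citep{yang} approximate general distributions from one-dimensional noise. Isoperimetry forces a generator of a multimodal distribution either to be steep or to put mass between the modes \citep{tanielian,salmona}, and our Lipschitz lower bound uses this idea. Ehler et al.\ \citep{ehler} approximate measures by $\Lambda$-Lipschitz curves in Sobolev discrepancies. They obtain the rate $\Lambda^{-s/(d-1)}$ for smooth densities on certain manifolds. Equilibria need not have densities, so we have to treat arbitrary measures.

\subsection{Continuous Games with Smooth Costs}

Fix $N\ge2$, $d\ge1$ and $s>0$, and let $X=[0,1]^d$. Distances in Euclidean spaces are measured in the maximum norm. Constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, may depend on $N,d,s$, and also on $k$ when a latent dimension $k$ is fixed. Throughout, $\eps$ is sufficiently small.

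Let $\bar s=\lceil s\rceil-1$. The norm $\|F\|_s$ is the largest among the uniform norms of the derivatives of $F$ of order at most $\bar s$ and the $(s-\bar s)$-H\"older constants of those of order $\bar s$. Thus $s=1$ means Lipschitz, and $s=2$ means a Lipschitz gradient. A \emph{game} consists of costs $f_1,\dots,f_N:X^N\to\R$ with $\|f_i\|_s\le1$.

The set $\Hb=\{F:X\to\R:\|F\|_s\le1\}$ is convex, symmetric and compact in the uniform norm, and it contains the constant $1$. For a signed measure $\rho$ on $X$ put $\|\rho\|_*=\sup_{F\in\Hb}\int F\,d\rho$.

Let $\Pi$ be the space of polynomials on $\R^d$ of degree at most $\bar s$, and let $D=\dim\Pi$. By Taylor's theorem there is a constant $C_T$ such that, for $F\in\Hb$ and every cube $Q\subseteq X$ of side $h$,
\begin{equation}\label{eq:taylor}
\min_{P\in\Pi}\ \sup_{\overline Q}|F-P|\le C_Th^s .
\end{equation}
The dyadic cubes of level $j$ have side $2^{-j}$, with boundaries assigned so that they form nested partitions of $X$. We write $j(Q)$ for the level of $Q$ and $Q^+$ for its parent, with $X^+=X$.

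\subsection{Nikaido-Isoda Function of Mixed Strategies}

For a profile $\pi=(\pi_1,\dots,\pi_N)$ of probability measures on $X$, let $F_i^\pi(x)$ be the expected cost of action $x$ to player $i$ when the others follow $\pi$. Then $F_i^\pi\in\Hb$. The Nikaido-Isoda function \citep{ni} is
\[
\phi(\pi)=\sum_{i=1}^N\Big(\int F_i^\pi\,d\pi_i-\min_XF_i^\pi\Big),
\]
and $\pi$ is an \emph{$\eps$-equilibrium} if $\phi(\pi)\le\eps$. All deviations are allowed here, not only local ones. Replacing $\pi_i$ by $\pi_i'$ changes each of the $2N$ terms by at most $\|\pi_i-\pi_i'\|_*$. Hence
\begin{equation}\label{eq:stable}
|\phi(\pi)-\phi(\pi')|\le2N\sum_i\|\pi_i-\pi_i'\|_* .
\end{equation}

\subsection{Results Used Without Proof}

\begin{itemize}
\item[(T1)] \emph{Partial coloring} \citep{lovett}, after \citep{spencer}. Let $v_1,v_2,\dots\in\R^t$ and $c_1,c_2,\dots\ge0$ satisfy $\sum_ie^{-c_i^2/16}\le t/16$. Then some $y\in[-1,1]^t$ has at least $t/2$ coordinates in $\{-1,1\}$ and satisfies $|\langle y,v_i\rangle|\le c_i\|v_i\|_2$ for all $i$. The published form has finitely many vectors and coordinates arbitrarily close to $\pm1$. This form follows by compactness.
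\item[(T2)] \emph{Sign patterns} \citep{warren,goldberg}. A list of $u\ge1$ real polynomials of degree at most $p\ge1$ in $W$ variables takes at most $(Cup)^W$ sign patterns in $\{-,0,+\}^u$, with $C$ absolute.
\item[(T3)] \emph{Polynomial sublevel sets} \citep[Chapter 4]{yomdin}. There is $B=B(d,s)\ge1$ with the following property. For $P\in\Pi$ and a closed cube $Q$ of side $h$, the set $Q\cap\{P\le0\}$ has at most $B$ connected components, and any two points of a component are joined inside it by a curve of length at most $Bh$.
\item[(T4)] \emph{Shapley--Folkman lemma} \citep{starr}. For finitely many sets $E_i\subseteq\R^D$, every point of $\sum_i\operatorname{conv}E_i$ is a sum of points $e_i\in\operatorname{conv}E_i$ with $e_i\in E_i$ for all but at most $D$ indices.
\item[(T5)] \emph{Fixed points} \citep{glicksberg}. A correspondence from a nonempty compact convex subset of a Banach space to itself has a fixed point if its graph is closed and its values are nonempty and convex.
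\end{itemize}

\section{Representation Costs of Mixed Strategies on Continuous Games}

Let $U_k$ be the uniform distribution on $[0,1]^k$. A \emph{generator} is a map $g:[0,1]^k\to X$, and it represents the pushforward measure $g^\#U_k$.

A ReLU network is a finite acyclic directed graph. Each non-input node applies an affine function to its predecessors, followed by $t\mapsto t_+=\max(t,0)$ unless it is an output. The \emph{size} is the number of weights and biases, which are arbitrary reals. The \emph{depth} is the number of edges on a longest path, so one hidden layer means depth two.

We define four costs. Each is the infimum of the budgets with which every game has an $\eps$-equilibrium whose strategies all fit within the budget.
\begin{itemize}
\item $\Atoms(\eps)$: the number of points in the support.
\item $\Bits(\eps)$: the binary logarithm of the length of a list that contains the strategy. The list may depend on $\eps$, but not on the game.
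\item $\Size(\eps,L)$: the size of a ReLU generator of depth at most $L$, with any latent dimension.
\item $\Lip(\eps,k)$: the Lipschitz constant of a generator with latent dimension $k$.
\end{itemize}

All our lower bounds come from one family of games. In each game a Hadamard matrix, the standard obstruction in discrepancy theory \citep{spencer}, forces player 1 to spread over many cells. A second term pins that player to a small site in each cell.

Fix smooth functions $\chi,\psi$ on $\R^d$ that vanish outside $[\frac14,\frac34]^d$. Let $0\le\chi\le1$, let $\chi=1$ on $[\frac38,\frac58]^d$, and let $\psi$ have range $[-1,1]$. Write $\chi_Q,\psi_Q$ for their copies rescaled to a cube $Q$.

Let $h$ and $\eta\le h/4$ be powers of $1/2$. Divide $X$ into $M=h^{-d}$ cells $Q_1,\dots,Q_M$ of side $h$. In each cell, divide the central cube of side $h/4$ into $K=(h/4\eta)^d$ \emph{sites} of side $\eta$. For a site $q$, let $\hat q$ be the closed concentric cube of side $\eta/2$. A \emph{selection} $\sigma$ picks one site $\sigma_a$ in each cell $Q_a$. Since $M$ is a power of two, there is a symmetric matrix $H\in\{-1,1\}^{M\times M}$ with $H^2=MI$. Put
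\[
f_\sigma(x,y)=h^s\sum_{a,b}H_{ab}\Big(\chi_{Q_a}(x)-\frac1M\Big)\psi_{Q_b}(y)+\eta^s\Big(1-\sum_a\chi_{\sigma_a}(x)\Big).
\]
Apart from a constant, this consists of three sums of bumps. Within each sum the supports are disjoint, and each amplitude is at most the $s$-th power of the scale. Hence $\|f_\sigma\|_s\le C_0$ for a constant $C_0$. The \emph{game $\sigma$} has $f_1=-f_2=f_\sigma(x_1,x_2)/C_0$, and all other costs are zero.

For a measure $\mu$ let $z(\mu)=(\mu(\hat q))_q\in\R^{MK}$. Let $z^\sigma$ equal $1/M$ at the selected sites and $0$ elsewhere.

\begin{Lemma}\label{lem:hard}
Suppose that $16C_0\eps\le\min\{M^{-1/2-s/d},\eta^s\}$. If $\mu$ is the strategy of player 1 in an $\eps$-equilibrium of the game $\sigma$, then
\[
1-\sum_a\mu(\hat\sigma_a)\le C_0\eps\eta^{-s}\qquad\text{and}\qquad\|z(\mu)-z^\sigma\|_1\le\tfrac14 .
\]
In particular, $\frac1{2M}\le\mu(\hat\sigma_a)\le\frac3{2M}$ for at least $M/2$ cells.
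\end{Lemma}

\begin{proof}
Let $p_a=\int\chi_{Q_a}\,d\mu$ and $u=(p_a-1/M)_a$. Then
\[
\max_y\int f_\sigma(x,y)\,d\mu(x)=h^s\|Hu\|_\infty+\eta^s\Big(1-\sum_a\int\chi_{\sigma_a}\,d\mu\Big).
\]
Both terms are nonnegative, and both vanish for the uniform measure on the centers of the selected sites. So the game has value zero, and for our $\mu$ each term is at most $C_0\eps$. The bound on the second term gives the first claim, whose right side is at most $1/16$.

Since $\|Hu\|_\infty\ge\|u\|_2\ge M^{-1/2}\|u\|_1$, the bound on the first term gives $\|u\|_1\le1/16$. We have $\mu(\hat\sigma_a)\le p_a$ and $\sum_ap_a\le1$, so $\sum_a|p_a-\mu(\hat\sigma_a)|\le1/16$. The unselected sites carry mass at most $1/16$. Adding these three bounds proves the second claim. The last claim follows from Markov's inequality.
\end{proof}

Let $M_\eps$ be the largest power $M$ of $2^d$ with $16\cdot4^sC_0\eps\le M^{-1/2-s/d}$. Then $M_\eps\asymp n_\eps$, and Lemma~\ref{lem:hard} applies with $\eta=h/4$ for every $M\le M_\eps$.

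\section{Theoretical Analysis of the Representation Costs}

\subsection{The Number of Atoms}

We first thin out a measure while nearly preserving an average of smooth functions. The method of repeated partial coloring comes from work on zonoids by Matou\v sek \citep{matousek} and Siegel \citep{siegel}.

\begin{Lemma}\label{lem:thin}
Let $\mu$ be a probability measure on a compact set $S\subseteq X$, and let $\Theta_1,\dots,\Theta_N:S\to\Hb$ be continuous. For every $n\ge1$ there is a probability measure $\mu'$ on at most $n$ points of $S$ such that
\[
\Big\|\int\Theta_i\,d(\mu'-\mu)\Big\|_\infty\le Cn^{-1/2-s/d}\qquad\text{for all }i.
\]
\end{Lemma}

\begin{proof}
For a dyadic cube $Q$, let $I_Q$ be the orthogonal projection of $L^2(Q)$ onto $\Pi$. By scaling, these projections are uniformly bounded on $L^\infty(Q)$. Let $\theta_{Q,1}(F),\dots,\theta_{Q,D}(F)$ be the coefficients of $I_QF-I_{Q^+}F$ in the monomial basis rescaled to $Q$. For $Q=X$ use the coefficients of $I_XF$. By \eqref{eq:taylor}, $|\theta_{Q,l}(F)|\le C2^{-j(Q)s}$ for $F\in\Hb$. By telescoping, every continuous $F$ satisfies
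\begin{equation}\label{eq:telescope}
\|F\|_\infty\le C\sum_{j\ge0}\ \max_{j(Q)=j,\ l\le D}|\theta_{Q,l}(F)|.
\end{equation}

We may assume that $n$ exceeds a large constant. At the price of an arbitrarily small error, we may also assume that $\mu$ has finite support. Suppose that it has $p>n$ atoms. Its $t=\lfloor p/2\rfloor$ lightest atoms $x_a$ have weights $w_a\le2/p$. Let $J$ be the largest integer with $2^{Jd}\le cp$, for a small constant $c$.

Apply (T1) to the vector $(w_a)_{a\le t}$ with threshold $0$, and to each vector
\[
\big(w_a\,\theta_{Q,l}(\Theta_i(x_a))\big)_{a\le t}\qquad\text{with threshold }\sqrt{32d\,(j(Q)-J)_+}.
\]
The hypothesis holds because $1+ND\sum_j2^{jd}e^{-2d(j-J)_+}\le C2^{Jd}\le t/16$. After changing the sign of $y$ if necessary, at least $t/4$ of its coordinates equal $-1$.

Replace $w_a$ by $w_a(1+y_a)$ for $a\le t$. The result is a probability measure with at most $11p/12$ atoms. The vectors of level $j$ have Euclidean norm at most $C2^{-js}p^{-1/2}$. So by \eqref{eq:telescope} each average changes by at most
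\[
Cp^{-1/2}\sum_{j>J}2^{-js}\sqrt{j-J}\le Cp^{-1/2-s/d}.
\]
Repeat until at most $n$ atoms remain. The errors are dominated by a geometric series with sum $Cn^{-1/2-s/d}$.
\end{proof}

\begin{Theorem}\label{thm:atoms}
$\Atoms(\eps)\asymp n_\eps$.
\end{Theorem}

\begin{proof}
The lower bound is Lemma~\ref{lem:hard} with $M=M_\eps$ and $\eta=h/4$.

For the upper bound, start from an exact equilibrium $\pi^*$ \citep{glicksberg} and treat the players one at a time. For player $l$, apply Lemma~\ref{lem:thin} to $\pi_l^*$ with $S=\operatorname{supp}\pi_l^*$. Here $\Theta_i(x)$ is the function $F_i^\pi$ for the current profile with its $l$-th strategy replaced by $\delta_x$.

Each step changes each function $F_i^\pi$ by at most $\Delta=Cn^{-1/2-s/d}$. So the final profile satisfies $\|F_i^\pi-F_i^{\pi^*}\|_\infty\le N\Delta$. Every atom of $\pi_i$ lies in the support of $\pi_i^*$, and therefore minimizes $F_i^{\pi^*}$. It follows that $\phi(\pi)\le2N^2\Delta$, which is at most $\eps$ for some $n=O(n_\eps)$.
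\end{proof}

Because the players are treated in turn, the exponent involves $d$ and not the joint dimension $Nd$.

\subsection{The Size and Depth of the Generator}

The upper bounds in the next theorem use bit extraction \citep{bmm,bhlm}, arranged in a lookup stage and a decoding stage as in \citep{yarotsky,vardi}. The lower bounds reduce the problem to the sign counting of \citep{goldberg,bmm}.

\begin{Theorem}\label{thm:size}
We have
\[
\Bits(\eps)\asymp n_\eps\log n_\eps\qquad\text{and}\qquad\Size(\eps,\infty)\asymp\sqrt{n_\eps\log n_\eps}.
\]
For each fixed $\gamma\in(0,\frac12)$, with constants that also depend on $\gamma$,
\[
\Size(\eps,L)\asymp n_\eps/L\qquad\text{for }2\le L\le n_\eps^{\gamma}.
\]
The upper bounds on size are attained with latent dimension one.
\end{Theorem}

\begin{proof}
\emph{Upper bounds.} Take an $\eps/2$-equilibrium with $n\asymp n_\eps$ atoms per player, allowing atoms of weight zero. Each strategy is the image of $U_1$ under a step function with values $x_a$ on intervals $(t_{a-1},t_a)$. Round all $t_a$ and all coordinates of the $x_a$ to $b$ binary digits. This moves the strategy by $O(2^{-b\min(s,1)}+n2^{-b})$ in $\|\cdot\|_*$. By \eqref{eq:stable}, some $b\asymp\log n$ keeps $\phi\le3\eps/4$. This proves the upper bound on $\Bits$.

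It now suffices to compute the rounded step function at inputs $\omega$ whose distance from every $t_a$ is at least $\zeta$. Here $\zeta>0$ is so small that the remaining inputs change $\phi$ by at most $\eps/4$. Piecewise linear interpolation does this with depth two and size $O(n)$, which settles bounded $L$.

For larger depth, choose integers $\ell\le n$ and $q\ge1$. Group the intervals into blocks of $\ell$ consecutive ones, padding with empty intervals. Encode each block by a number in $[0,1)$ whose $O(\ell\lceil b/q\rceil)$ digits in base $2^q$ list its triples $(t_{a-1},t_a,x_a)$. The network has three stages.
\begin{enumerate}
\item One hidden layer of size $O(n/\ell)$ maps $\omega$ to the code of its block.
\item The digits are extracted by iterating $z\mapsto(\lfloor2^qz\rfloor,\,2^qz-\lfloor2^qz\rfloor)$. Only finitely many values of $z$ occur. On these the map agrees with a continuous piecewise linear map with $O(2^q)$ pieces. So each digit costs size $O(2^q)$ and depth $O(1)$. The triples are fixed linear combinations of the digits.
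\item The network computes, coordinate by coordinate,
\[
\sum_{a\text{ in the block}}\big(x_a-\zeta^{-1}(t_{a-1}-\omega)_+-\zeta^{-1}(\omega-t_a)_+\big)_+ ,
\]
and clips the result to $X$. Only the interval containing $\omega$ contributes.
\end{enumerate}
The size is $O(n/\ell+\ell\lceil b/q\rceil2^q)$ and the depth is $O(\ell\lceil b/q\rceil)$. The choice $q=1$, $\ell=\lceil\sqrt{n/b}\,\rceil$ gives size $O(\sqrt{n\log n})$. The choice $q=\lceil(1-2\gamma)\log_2n\rceil$, $\ell=\lfloor cL\rfloor$ gives depth at most $L$ and size $O(n/L+Ln^{1-2\gamma})=O(n/L)$.

\emph{Lower bounds.} Take $M=M_\eps$, and let $\eta$ be the smallest power of $1/2$ with $\eta^s\ge16C_0\eps$. Then $\eta\le h/4$ and $K\asymp M^{d/(2s)}$.

Say that a vector $z$ \emph{serves} $\sigma$ if $\|z-z^\sigma\|_1\le1/2$. Two selections served by the same vector differ in at most $M/2$ cells. So one vector serves at most $2^MK^{M/2}$ of the $K^M$ selections, and serving half of them takes at least
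\begin{equation}\label{eq:count}
\tfrac12\big(\sqrt K/2\big)^M\ge e^{cM\log M}
\end{equation}
vectors. Together with Lemma~\ref{lem:hard}, this proves the lower bound on $\Bits$.

Now suppose that in every game $\sigma$, player 1 has an $\eps$-equilibrium strategy $\mu_\sigma$ with a generator $g_\sigma$ of size at most $W$ and depth at most $L$. We may assume that $L\le W\le M$. Each generator reads at most $W$ inputs, so we regard it as a map on $[0,1]^W$.

Draw $m=64MK$ independent uniform points $\omega_1,\dots,\omega_m$ of this cube, and put $\hat z(g)=z(\frac1m\sum_t\delta_{g(\omega_t)})$. By the Cauchy--Schwarz inequality,
\[
\mathbb E\,\|\hat z(g_\sigma)-z(\mu_\sigma)\|_1\le\sqrt{MK/m}=\tfrac18 .
\]
Thus $\hat z(g_\sigma)$ serves $\sigma$ with probability at least $1/2$. Fix a sample for which this happens for at least half of the selections.

We count the possible values of $\hat z(g)$. There are $e^{O(W\log M)}$ network graphs, so fix one and regard its parameters as variables. The vector $\hat z(g)$ is determined by $M^{O(1)}$ comparisons between coordinates of the $g(\omega_t)$ and coordinates of faces of the cubes $\hat q$.

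Once the signs of all earlier layers are fixed at all sample points, the pre-activations of the next layer are polynomials of degree $O(L)$ in the parameters. Applying (T2) to one layer after another, and finally to the comparisons, leaves $e^{O(WL\log M)}$ values.

Alternatively, list the polynomials for all pre-activations and comparisons, at every sample point and under each of the at most $2^W$ activation patterns. There are $2^WM^{O(1)}$ of them, of degree $O(W)$. Their signs determine the true activation patterns, node by node, and hence $\hat z(g)$. One application of (T2) leaves $e^{O(W^2+W\log M)}$ values.

Comparing these two counts with \eqref{eq:count} gives $WL\ge cM$ and $W\ge c\sqrt{M\log M}$.
\end{proof}

The gain from depth requires high precision. For any fixed finite set of activation functions, there are only $e^{O(W\log(W/\eps))}$ networks of size $W$ with $O(\log(1/\eps))$ bits per weight. By the bound on $\Bits$, such networks need size $\Omega(n_\eps)$ at every depth, the same order as a list of atoms.

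\subsection{The Critical Latent Dimension}

Fix $k\ge1$ and put $\alpha=1-1/k$. Our generators will factor through a tree. The first lemma says which measures on a tree we can generate.

\begin{Lemma}\label{lem:tree}
Let $\rho$ be a probability measure on a finite rooted metric tree, made of atoms at vertices and a positive piecewise constant density $p$ on the edges. For a point $t$ inside an edge, let $\beta(t)$ be the mass that $t$ separates from the root. Suppose that
\begin{equation}\label{eq:density}
p(t)\ge\beta(t)^\alpha/\Lambda\qquad\text{for almost every }t.
\end{equation}
Then $\rho=g^\#U_k$ for a $64k\Lambda$-Lipschitz map $g$ from $[0,1]^k$ to the tree.
\end{Lemma}

\begin{proof}
For $k=1$, walk around the tree, crossing each edge twice at speed $2/p\le2\Lambda$. Pause once at each vertex for a time equal to its mass.

Let $k\ge2$. A \emph{task} consists of an axis-parallel box $R$ of volume $v$ whose sides differ by a factor of at most $4$, a subtree with a root $o$, and a measure of mass $v$ on the subtree that satisfies \eqref{eq:density} relative to $o$. The data of the lemma form a task. We show how to map an outer shell of $R$ and leave two smaller tasks.

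Walk away from $o$ for as long as some branch ahead has mass greater than $2v/3$, and let $o'$ be the point where the walk stops. Then $\beta\ge2v/3$ on the path from $o$ to $o'$. Every component of the complement of $o'$ has mass at most $2v/3$. If $o'\ne o$, the component containing $o$ has mass at most $v/3$.

Subtract the constant density $v^\alpha/(8\Lambda)$ on this path. The density there was at least $2v^\alpha/(3\Lambda)$, and the path without $o'$ had mass at most $v/3$. So the remaining mass $v'$ is at least $15v/16$.

The remaining measure satisfies \eqref{eq:density} relative to $o'$. Off the path, neither side has changed. On the path, the new $\beta$ is at most $v/3$, and
\[
(2/3)^\alpha-(1/3)^\alpha\ge(\sqrt2-1)/3>1/8 .
\]
Each component of the complement of $o'$ has mass less than $3v'/4$, and an atom at $o'$ may be divided freely. So we can form two groups with masses in $[v'/4,3v'/4]$. Indeed, either one component has mass at least $v'/4$ and forms a group, or we collect smaller pieces until their mass first reaches $v'/4$. Each group, together with $o'$, is a subtree rooted at $o'$.

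Let $R_\theta$ be $R$ shrunk about its center by the factor $\theta$, and let $\theta'=(v'/v)^{1/k}$. For $\theta'\le\theta\le1$, send $\partial R_\theta$ to the point of the path at distance $8\Lambda v^{1/k}(1-\theta^k)$ from $o$. This carries Lebesgue measure on the shell to the subtracted measure. It sends $\partial R$ to $o$ and $\partial R_{\theta'}$ to $o'$. Every side of $R$ is at least $v^{1/k}/4$, so the map is $64k\Lambda$-Lipschitz.

Cut the longest side of $R_{\theta'}$ in proportion to the masses of the two groups. The sides of each new box again differ by a factor of at most $4$, so we have two new tasks.

After $i$ rounds, define $g_i$ by sending each remaining box to the root of its task. The pieces agree on their boundaries, so $g_i$ is $64k\Lambda$-Lipschitz. The remaining boxes have volume at most $(3/4)^i$, and their diameters tend to zero. Later rounds change the map only inside them. Hence the $g_i$ converge uniformly to a map $g$ with the same Lipschitz bound.

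Finally, $g_i^\#U_k$ is obtained from $\rho$ by moving the measure of each remaining task to its root. By \eqref{eq:density}, $\beta^{1/k}$ decreases at rate at least $1/(k\Lambda)$ along any path away from the root, while it is positive. So a task of volume $v$ has all its mass within distance $k\Lambda v^{1/k}$ of its root. Therefore $g_i^\#U_k\to\rho$ weakly, and $g^\#U_k=\rho$.
\end{proof}

The second lemma replaces fractional local choices by definite ones.

\begin{Lemma}\label{lem:round}
Let $\Qc$ be a finite nonempty family of dyadic cubes that is closed under taking parents, with numbers $0\le m_Q\le m_{Q^+}$. For $Q\in\Qc$, let $\Xi_Q$ be a finite set of nonnegative measures on $\overline{Q^+}$ of mass at most $m_Q$, and let $\bar\xi_Q\in\operatorname{conv}\Xi_Q$. Then there are $\xi_Q\in\Xi_Q$ with
\[
\Big\|\sum_Q(\xi_Q-\bar\xi_Q)\Big\|_*\le C\sum_Q2^{-j(Q)s}m_Q .
\]
\end{Lemma}

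\begin{proof}
We maintain a point of each $\operatorname{conv}\Xi_Q$, starting from $\bar\xi_Q$. Call $Q$ \emph{unsettled} if its point is not in $\Xi_Q$. We visit children before parents, and ensure that after the visit to a cube $R$ at most $D$ cubes contained in $R$ are unsettled.

On arrival at $R$ there are at most $2^dD+1$ such cubes. Apply (T4) to the moments of their measures against a basis of $\Pi$. This lets us change their points so that the summed moments stay the same and at most $D$ cubes remain unsettled. The total change is supported in $\overline{R^+}$, annihilates $\Pi$, and has total variation at most $2(2^dD+1)m_R$. By \eqref{eq:taylor}, its norm $\|\cdot\|_*$ is at most $C2^{-j(R)s}m_R$.

After the visit to $X$, settle the remaining cubes arbitrarily. This costs at most $2Dm_X$.
\end{proof}

For $n\ge2$ put $\kappa_j=\min\{2^{jd},n\}$ and
\begin{equation}\label{eq:Phi}
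\Phi(n)=\sum_{j\ge0}2^{-j(s+1)}\kappa_j^{1/k}\asymp
\begin{cases}
1,&k>d/(s+1),\\
\log n,&k=d/(s+1),\\
n^{1/k-(s+1)/d},&k<d/(s+1).
\end{cases}
\end{equation}
The terms of this sum explain the threshold. Dividing the latent cube into $\kappa_j$ equal regions creates walls of total area about $\kappa_j^{1/k}$. To move a distance $2^{-j}$, a $\Lambda$-Lipschitz map needs walls of thickness $2^{-j}/\Lambda$. The next theorem shows that the mass in these walls can be made to cost only $O(2^{-js})$ per unit, however the atoms are placed.

\begin{Theorem}\label{thm:approx}
Let $\mu$ be a probability measure on at most $n$ points of $X$, and let $0<\delta\le n^{-s/d}$. There is a generator $g:[0,1]^k\to X$ with Lipschitz constant at most $C\Phi(n)/\delta$ such that $\|g^\#U_k-\mu\|_*\le C\delta$.
\end{Theorem}

\begin{proof}
Let $S=\operatorname{supp}\mu$. Choose $J\ge1$ so that the dyadic cubes of level $J$ separate the points of $S$. Let $\Qc$ consist of the dyadic cubes of level at most $J$ that meet $S$. At most $\kappa_j$ of them have level $j$.

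\emph{Step 1: mass reserved for travel.} Put $\Lambda=\Phi(n)/\delta$ and $\tau_j=2^{-j}\kappa_j^{1/k}/\Lambda$. Then
\[
\sum_j2^{-js}\tau_j=\delta\qquad\text{and}\qquad\sum_j\tau_j\le2^{s+1}.
\]
For the second bound, let $j_0=\lceil d^{-1}\log_2n\rceil$. The terms with $j\le j_0$ sum to at most $2^{j_0s}\delta\le2^s$, and after $j_0$ each term is half of the previous one.

Choose $x_Q\in S\cap Q$ for each $Q\in\Qc$. For a probability measure $\lambda$ on $S$ define
\[
w=\lambda+\sum_{Q\in\Qc}\frac{\tau_{j(Q)}}{\kappa_{j(Q)}}\,\delta_{x_Q},\qquad m_Q=\frac{2^{-j(Q)}\,w(Q)^\alpha}{\Lambda}.
\]
Then $w(X)\le C$ and $m_Q\le m_{Q^+}$, and $m_Q$ is continuous in $\lambda$. The inequality $t^\alpha\le\kappa^{1/k}(t+1/\kappa)$, valid for $t,\kappa>0$, gives $m_Q\le\tau_j(w(Q)+1/\kappa_j)$ at level $j$. Summing it yields
\begin{equation}\label{eq:budget}
\sum_{Q\in\Qc}2^{-j(Q)s}m_Q\le C\delta,\qquad\qquad\sum_{Q'\in\Qc,\ Q'\subseteq Q}m_{Q'}\le Cw(Q).
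\end{equation}

\emph{Step 2: routes adapted to a test function.} For $F\in\Hb$ put $r_F=F-\min_SF$. Let $\zeta=2^{-Js}$ and $c_j=A2^{-js}$, where $A=(2C_T+4)/(1-2^{-s})$.

By compactness there are a finite set $\mathcal N\subseteq\Hb$ of \emph{labels} and a continuous partition of unity $(p_G)_{G\in\mathcal N}$ on $\Hb$ such that $p_G(F)>0$ only if $\|F-G\|_\infty\le\zeta$. For each $Q\in\Qc$ of level $j$ and each label $G$, we fix a set $V_Q(G)\subseteq\overline Q$ of at most $B$ \emph{anchors}, as follows.
\begin{itemize}
\item If $j=J$, then $V_Q(G)=\{x_Q\}$ when $r_G(x_Q)\le c_J$, and otherwise $V_Q(G)$ is empty.
\item If $0<j<J$, take $P\in\Pi$ within $C_T2^{-js}$ of $r_G$ on $\overline Q$. Put $Z_Q(G)=\overline Q\cap\{P\le c_j-C_T2^{-js}\}$, and take one anchor in each component of this set.
\item If $j=0$, put $Z_X(G)=X$ and $V_X(G)=\{0\}$.
\end{itemize}
In every case $r_G\le c_j$ on the anchors. For $j<J$ we also have
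\begin{equation}\label{eq:sandwich}
\overline Q\cap\{r_G\le c_{j+1}+4\zeta\}\ \subseteq\ Z_Q(G)\ \subseteq\ \{r_G\le c_j\}.
\end{equation}
For $j>0$ this follows from the choice of $A$, and for $j=0$ from $r_G\le2\le A$.

Let $Q\ne X$, and let $G,G'$ be labels with $\|G-G'\|_\infty\le2\zeta$. Then $|r_G-r_{G'}|\le4\zeta$, so \eqref{eq:sandwich} gives $V_Q(G)\subseteq Z_{Q^+}(G')$. By (T3), each $x\in V_Q(G)$ is joined inside $Z_{Q^+}(G')$ to a point of $V_{Q^+}(G')$ by a curve of length at most $2B\,2^{-j(Q)}$.

Fix one such curve $\gamma_x:[0,1]\to X$, of constant speed, for each choice of $Q,G,G',x$. Put
\[
\nu_Q(G,G')=\sum_{x\in V_Q(G)}\gamma_x^\#U_1 .
\]
This measure has mass at most $B$ and is supported in $Z_{Q^+}(G')$.

\emph{Step 3: a fixed point.} Given $\lambda$ and $F\in\Hb$, let each cube $Q\in\Qc$ draw a label $G_Q$ independently, with probabilities $p_G(F)$. Any two drawn labels are within $2\zeta$ of each other. So we can define
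\begin{equation}\label{eq:plan}
\rho=\lambda+\sum_{Q\ne X}m_Q\,\nu_Q(G_Q,G_{Q^+}),\qquad\bar\rho(\lambda,F)=\mathbb E\rho .
\end{equation}
The measure $\bar\rho$ is a finite combination of fixed measures, with coefficients continuous in $(\lambda,F)$.

For a signed measure $\xi$ write $e(\xi)=\xi-\xi(X)\mu$. The map $e$ is linear, and $\|e(\xi)\|_*\le2\|\xi\|_*$ because $1\in\Hb$. Apply (T5) to the correspondence
\[
(\lambda,F)\ \longmapsto\ \Big\{\lambda':\operatorname{supp}\lambda'\subseteq\arg\min_SF\Big\}\times\arg\max_{F'\in\Hb}\int F'\,de(\bar\rho(\lambda,F)),
\]
and from now on let $(\lambda,F)$ be a fixed point.

The function $r_F$ vanishes on the support of $\lambda$ and is nonnegative on the support of $\mu$. By \eqref{eq:sandwich}, it is at most $c_{j(Q)-1}+2\zeta\le C2^{-j(Q)s}$ on the support of $\nu_Q(G_Q,G_{Q^+})$. Since $e(\bar\rho)$ has total mass zero, \eqref{eq:budget} gives
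\begin{equation}\label{eq:fixed}
\|e(\bar\rho)\|_*=\int F\,de(\bar\rho)=\int r_F\,de(\bar\rho)\le\int r_F\,d\bar\rho\le C\delta .
\end{equation}

\emph{Step 4: fixing the labels.} Each term of the sum in \eqref{eq:plan} involves one cube of even level and one of odd level. Average over the labels at odd levels, and group the terms by their even cube. The group of $Q$ is a measure on $\overline{Q^+}$ of mass at most $(2^d+1)Bm_Q$, and it depends only on $G_Q$.

Let $\Xi_Q$ be the set of its values over the labels with $p_G(F)>0$, and let $\bar\xi_Q$ be its mean. For odd cubes let $\Xi_Q=\{0\}$. By independence, $\bar\rho=\lambda+\sum_Q\bar\xi_Q$. By Lemma~\ref{lem:round} and \eqref{eq:budget}, we can fix all even labels while moving the expected measure by at most $C\delta$.

With these labels fixed, do the same for the odd cubes. By \eqref{eq:fixed}, we obtain one realization $\rho$ of \eqref{eq:plan} with $\|e(\rho)\|_*\le C\delta$. Its mass satisfies $1\le\rho(X)\le C$ by \eqref{eq:budget}. Therefore
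\[
\big\|\rho/\rho(X)-\mu\big\|_*\le C\delta .
\]

\emph{Step 5: the generator.} Form a tree with vertices $(Q,x)$ for $x\in V_Q(G_Q)$ and with root $(X,0)$. For $Q\ne X$, the parent of $(Q,x)$ is $(Q^+,\gamma_x(1))$. Give this edge length $2^{-j(Q)}$, and spread mass $m_Q$ uniformly along it.

Each atom $x$ of $\lambda$ has $r_G(x)\le2\zeta\le c_J$ for every label $G$ in use. So it is an anchor at level $J$, and we put its mass on that vertex. The curves $\gamma_x$ define a $2B$-Lipschitz map from the tree to $X$, which carries the measure on the tree to $\rho$.

On the edge above $(Q,x)$ the density is $w(Q)^\alpha/\Lambda$. By \eqref{eq:budget}, a point of that edge separates from the root a mass of at most
\[
\lambda(Q)+B\sum_{Q'\subseteq Q}m_{Q'}\le Cw(Q).
\]
After division by $\rho(X)$, condition \eqref{eq:density} therefore holds with $C\Lambda$ in place of $\Lambda$. Composing the map from Lemma~\ref{lem:tree} with the map to $X$ gives a $C\Lambda$-Lipschitz generator of $\rho/\rho(X)$.
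\end{proof}

We can now locate the phase transition for equilibria.

\begin{Theorem}\label{thm:lip}
For every $s>0$ and $d,k\ge1$,
\[
\Lip(\eps,k)\asymp
\begin{cases}
\eps^{-1},&k>d/(s+1),\\[2pt]
\eps^{-1}\,n_\eps^{1/k-(s+1)/d},&k<d/(s+1).
\end{cases}
\]
If $k=d/(s+1)$, then $c\,\eps^{-1}\le\Lip(\eps,k)\le C\eps^{-1}\log(1/\eps)$.
\end{Theorem}

\begin{proof}
For the upper bounds, take an $\eps/2$-equilibrium with at most $n\asymp n_\eps$ atoms per player. Apply Theorem~\ref{thm:approx} to each strategy with $\delta=c\eps$. This is allowed because $\eps\asymp n^{-1/2-s/d}$. Then use \eqref{eq:stable} and \eqref{eq:Phi}.

For the lower bounds, take the game of Lemma~\ref{lem:hard} with $4\le M\le M_\eps$ and $\eta=h/4$. Suppose that a $\Lambda$-Lipschitz map $g$ generates the strategy of player 1 in an $\eps$-equilibrium. Put $E_a=g^{-1}(\hat\sigma_a)$ and $t=h/(4\Lambda)$.

The sets $\hat\sigma_a$ are at least $3h/4$ apart, so the closed $t$-neighborhoods of the $E_a$ in $[0,1]^k$ are disjoint. At least two of the $E_a$ are nonempty, so $t\le1$. The neighborhood of a nonempty $E_a$ contains $(1-t)E_a+t[0,1]^k$. By the Brunn--Minkowski inequality, its volume is at least
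\[
\big((1-t)|E_a|^{1/k}+t\big)^k\ge|E_a|+kt\big(1-|E_a|^{1/k}\big)|E_a|^\alpha .
\]
At least $M/2$ cells have $\frac1{2M}\le|E_a|\le\frac38$. Summing over all cells and using Lemma~\ref{lem:hard},
\[
c\,tM^{1/k}\le1-\sum_a|E_a|\le C\eps h^{-s}.
\]
Thus $\Lambda\ge c\,\eps^{-1}M^{1/k-(s+1)/d}$. The choices $M=4^d$ and $M=M_\eps$ give the two lower bounds.
\end{proof}

The upper bounds in Theorem~\ref{thm:lip} are also attained by ReLU networks. Interpolating $g$ on a fine standard triangulation raises its Lipschitz constant by a factor of at most $k$, and a continuous piecewise linear map is a ReLU network. The same threshold holds when the goal is to approximate a distribution.

\begin{Corollary}\label{cor}
Let $k\ne d/(s+1)$. As $\delta\to0$, the least $\Lambda$ such that every probability measure on $X$ is within $\delta$ in $\|\cdot\|_*$ of a $\Lambda$-Lipschitz image of $U_k$ is of order $\max\{\delta^{-1},\delta^{-(d/k-1)/s}\}$.
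\end{Corollary}

\begin{proof}
In each dyadic cube of side about $c\delta^{1/s}$, use Carath\'eodory's theorem to replace the measure by at most $D+1$ atoms with the same moments against $\Pi$. By \eqref{eq:taylor} this costs at most $\delta/2$, and it leaves at most $n\asymp\delta^{-d/s}$ atoms. Theorem~\ref{thm:approx}, applied with a small multiple of $\delta$, gives the upper bound.

For the lower bound, let the target be uniform on the centers of the $M$ cells, and let $\eta=h/4$. Test an approximation $\mu$ against $h^s\sum_a\pm\chi_{Q_a}$ and $\eta^s\sum_a\chi_{\sigma_a}$. In the notation of Lemma~\ref{lem:hard}, this bounds both $\|u\|_1$ and $1-\sum_a\mu(\hat\sigma_a)$ by $C\delta h^{-s}$. So the argument for Theorem~\ref{thm:lip} gives $\Lambda\ge c\,\delta^{-1}M^{1/k-(s+1)/d}$ whenever $4\le M\le c\delta^{-d/s}$. Take the smallest and the largest such $M$.
\end{proof}

\section{Comparison with Earlier Bounds}

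Table~\ref{tab} sets our results beside the bounds that follow from sampling and from polynomial approximation. Its last column takes $s=2$ and $d=10$, the largest action dimension in the experiments of \citep{dou}.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
Representation & General bound & $s=2$, $d=10$\\
\hline\hline
Atoms, by sampling \citep{althofer,lmm,bbp} & $O(\eps^{-2}\log(1/\eps))$ & $\eps^{-2}\log(1/\eps)$\\
Atoms, by moments \citep{stein} & $O(\eps^{-d/s})$ & $\eps^{-5}$\\
\hline
Atoms & $\Theta(n_\eps)$ & $\eps^{-10/7}$\\
Bits & $\Theta(n_\eps\log n_\eps)$ & $\eps^{-10/7}\log(1/\eps)$\\
Weights at depth $L\le n_\eps^\gamma$ & $\Theta(n_\eps/L)$ & $\eps^{-10/7}/L$\\
Weights at free depth & $\Theta(\sqrt{n_\eps\log n_\eps})$ & $\eps^{-5/7}\sqrt{\log(1/\eps)}$\\
Lipschitz constant, $k>d/(s+1)$ & $\Theta(1/\eps)$ & $\eps^{-1}$ for $k\ge4$\\
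Lipschitz constant, $k<d/(s+1)$ & $\Theta(n_\eps^{1/k-(s+1)/d}/\eps)$ & $\eps^{-2}$ for $k=1$\\
\hline\hline
\end{tabular}
\caption{Worst-case cost of an $\eps$-equilibrium strategy. The last six rows are proved here.}
\label{tab}
\end{table}

In this example four noise coordinates give the same order of Lipschitz constant as ten, while a single coordinate squares it. As $s\to0$ the threshold tends to $d$. This is consistent with the Blotto experiment of \citep{martin}, where a two-dimensional action set needed two-dimensional noise, although that game is discontinuous and lies outside our theorems.

The results concern the existence of representations, and they do not say that gradient training finds them. The generators of optimal size and of optimal Lipschitz constant are different, and we do not claim that one network attains both. The logarithmic gap at $k=d/(s+1)$ remains open.

\end{document}
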